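\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{How much randomization do personalized\\ AI-generated treatments need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models can write a separate treatment for every user. An experiment
that keeps each treatment close to the personalized one has no overlap, because
most treatment--user pairs can never occur. We show that the double-kernel factor
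model of Shi et al.\ (2025) can still be learned on all pairs, and we determine
the cost. Suppose each user's profile is perturbed by $\delta$ before the
generator reads it. Under a local nondegeneracy condition, the minimax risk for
comparing smooth assignment policies is of exact order
$\min\{1,1/(n\delta^{2k})\}$, for an explicit integer $k$. The full treatment
effect surface is uniformly learnable if and only if $n\delta^{2k}\to\infty$. In
the least degenerate classes, $k=2$ at rank one, $k=3$ for every rank between two
and the dimension, and $k=2r$ at rank $r$ in dimension one. Adaptive assignment
cannot improve these thresholds. For Gaussian profiles we also show that
counterfactual error exceeds prediction error by at most a factor of order
$\delta^{-6}$, uniformly in the dimension, and that this factor is sharp.
\end{abstract}

\section{Introduction}

Generative models have made treatments cheap to produce, while the users on whom
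to test them remain scarce. \citet{shi2025} respond with the model
$\tau(z,x)=g(z)^\top h(x)$, in which the effect of treatment $z$ on user $x$ is an
inner product of two low-dimensional kernel representations. They assume
positivity, and their guarantees cover treatments drawn independently of users.

A main use of a generative model, however, is to write each treatment \emph{for}
its recipient. A platform may accept small random changes to such a message, yet
refuse to send one user a message written for a very different user. The data then
lie in a thin band around the diagonal of the treatment--user space, and evaluating
any substantially different policy requires effects outside that band. Weighting
cannot reach these effects, and finite smoothness does not identify them.

Low rank suggests a remedy: estimate the representations on small patches of the
band and chain the patches together. Two difficulties arise. A thin patch is badly
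conditioned, and errors may compound over a long chain. It is therefore unclear how
much randomization is needed, or even whether the cost is polynomial in the width
$\delta$ of the band. We answer this question. Our contributions are:
\begin{enumerate}
\item A global stability inequality that controls the whole effect surface by
linear summaries of the band, with a constant independent of $\delta$
(Theorem~\ref{thm:stab}).
\item An estimator, and lower bounds for all adaptive designs, which identify
$n\delta^{2k}$ as the effective sample size (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). The resulting rate is exact for policy comparisons. For the
full surface it is exact up to logarithms for analytic factors, and exact in the
regimes of Corollary~\ref{cor:main} for Mat\'ern kernels.
\item A dimension-free guarantee for the least-squares criterion of
\citet{shi2025}, with the sharp dependence on $\delta$ (Theorem~\ref{thm:gauss}).
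\end{enumerate}

\section{Related Work and Background}

\textbf{Structured treatments.} \citet{kaddour2021} and \citet{shi2025} combine
factor models with the R-learner of \citet{nie2021}. An excess-risk bound for this
loss controls error on the pairs that the design generates. Our question concerns
the pairs that it does not generate. In low-rank bandits
\citep{cai2023,jedra2024}, the learner may explore without our restriction.

\textbf{Causal inference without overlap.} \citet{damour2021} show how restrictive
overlap is in high dimensions. \citet{wager2021} use small perturbations to
estimate policy gradients. \citet{zhang2024} recover a dose-response curve without
positivity by integrating an estimated derivative under additive confounding, and
\citet{dong2023} prove extrapolation bounds for additive models. Additivity is the
case $r=1$, $h\equiv1$ of our model, in which all users have the same effect.

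\textbf{Matrix completion from blocks and bands.} The closest work completes a
low-rank matrix or covariance function from overlapping blocks
\citep{bishop2014,descary2019,delaigle2021,zhang2022}. Identification by chaining
full-rank patches is due to this literature. \citet{simchowitz2023} study
approximately low-rank bilinear models with a missing block. \citet{chen2024} treat
arbitrary sampling patterns for additive and rank-one matrices. To our knowledge,
the minimax dependence on a shrinking bandwidth was not known for general rank.

\textbf{Techniques.} Aligning local linear coordinates goes back to
\citet{zhang2004}. Our alignment lemma follows the pattern of Korn-type rigidity
estimates \citep{friesecke2002} and uses the negative-norm inequality of Lions and
Ne\v{c}as. The role of third derivatives when $k=3$ echoes the construction of
connections from contrast functions by \citet{eguchi1983}. Our lower bound uses
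moment matching, as in mixture estimation \citep{heinrich2018} and
super-resolution \citep{batenkov2021}.

\section{Problem description}

\subsection{Setup}

\paragraph{Notation.} Let $\Omega=(0,1)^p$. We write $\partial^i$ for the
derivative with multi-index $i$ and order $|i|$, and $H^m$ for the Sobolev space.
For an integer $m\ge0$, put
\[
\|u\|_{-m}=\sup\Big\{\int u\phi:\ \phi\in C_c^\infty(\Omega),\ \|\phi\|_{H^m}\le1\Big\}.
\]
For $m=0$ this is the $L^2$ norm. Function norms of vectors and matrices are summed
over entries. A prime marks a second model and never a derivative.

\paragraph{Causal inference problem.} A user has profile $X\in\Omega$. The
experimenter passes a perturbed profile $Z\in\Omega$ to the generator, which writes
the treatment. We index treatments by the profile from which they were written, so
the generator and the embedding are absorbed into $g$. The outcome is
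\begin{equation}\label{eq:model}
Y=b(X)+f(Z,X)+\epsilon,\qquad f(z,x)=g(z)^\top h(x),\qquad g,h:\Omega\to\R^r .
\end{equation}
The baseline $b$ is any measurable function with $|b|\le R$, and $\epsilon$ is
independent $N(0,1)$ noise. (The upper bounds need only conditional mean zero and
bounded conditional variance.) We observe $n$ independent copies of $(Z,X,Y)$. The
density $\rho$ of $(Z,X)$ is known, and for some $\delta\in(0,1]$,
\begin{equation}\label{eq:design}
\rho(z,x)\ge\rho_0\,\delta^{-p}\quad\text{whenever }z,x\in\Omega,\ |z-x|_\infty\le\delta .
\end{equation}
For example, $X$ may be uniform and $Z$ uniform among the profiles within $\delta$
of $X$. Then $\rho$ vanishes outside the band.

The target is the effect relative to a randomly chosen variant,
$\tau(z,x)=f(z,x)-\int_\Omega f(y,x)\,dy$, on \emph{all} of $\Omega^2$. We use two
losses. The first is $d_0(\tau,\tau')=\|\tau-\tau'\|_{L^2(\Omega^2)}$. The second,
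with $t_*=\lfloor p/2\rfloor+1$, is
\[
d_{t_*}(\tau,\tau')=\sup\Big\{\iint q\,(\tau-\tau'):\ q\in C_c^\infty(\Omega^2),\
\int q(z,\cdot)\,dz=0,\ \|q\|_{H^{t_*}}\le1\Big\}.
\]
If $q$ is the difference of two assignment densities for the same population, then
$\iint q\tau$ is the difference of their mean outcomes. Thus $d_{t_*}$ is the worst
error over smooth policy comparisons. Neither policy need overlap the design.

\paragraph{Model classes.} Some local diversity is necessary. For instance, if $g$
and $h$ have distant supports, then $f$ vanishes on the band. We assume that for
integers $a,c\ge0$ and at every point,
\begin{equation}\label{eq:nd}
\sum_{1\le|i|\le a}\partial^ig\,(\partial^ig)^\top\succeq\kappa^2I_r,\qquad
\sum_{0\le|j|\le c}\partial^jh\,(\partial^jh)^\top\succeq\kappa^2I_r .
\end{equation}
The term $i=0$ is omitted because constants in $g$ are absorbed by $b$. Throughout,
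the orders satisfy
\begin{equation}\label{eq:adm}
r<\binom{a+p}{p},\qquad r\le\binom{c+p}{p},\qquad c\le a\le c+1\le r .
\end{equation}
The first two conditions are necessary for \eqref{eq:nd}. The smallest $a$ and $c$
that meet them also meet the third, so every pair $(p,r)$ is covered. Larger orders
allow more degenerate factors. Define
\[
k=a+c+1,\qquad N=n\delta^{2k}.
\]
Table~\ref{tab:k} lists the values of $k$ at the smallest orders.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Rank and dimension & $(a,c)$ & $k$ & Critical $\delta$\\
\midrule
$r=1$ & $(1,0)$ & $2$ & $n^{-1/4}$\\
$2\le r\le p$ & $(1,1)$ & $3$ & $n^{-1/6}$\\
$r=p+1$ & $(2,1)$ & $4$ & $n^{-1/8}$\\
$p+1<r<\binom{p+2}{2}$ & $(2,2)$ & $5$ & $n^{-1/10}$\\
$p=1$, any $r$ & $(r,r-1)$ & $2r$ & $n^{-1/(4r)}$\\
\bottomrule
\end{tabular}
\caption{The effect surface is uniformly learnable exactly when $\delta$ is of
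larger order than the last column.}\label{tab:k}
\end{table}

Let $s_0=k+p+4$. For an integer $s\ge s_0$, the class $\cF_s$ consists of the pairs
$(g,h)$ that satisfy \eqref{eq:nd} and $\|g\|_{H^s},\|h\|_{H^s}\le R$. Here $H^s$ is
the RKHS of a Mat\'ern kernel. In $\cF_\infty$, the components are instead
holomorphic and bounded by $R$ on the polydisc $\{|z_l|<4,\ l\le p\}$. Balls in the
RKHS of a Gaussian kernel have this property for suitable $R$. Outside
Section~\ref{sec:high} and its proof, constants $C$ depend only on
$p,r,a,c,s,R,\kappa$ and the design constants. They never depend on $n$ or $\delta$.

\subsection{Warmup: one factor in one dimension}

Let $p=r=1$. Perturbations of size $\delta$ reveal the slope $h\,\partial g$ on the
diagonal with signal strength $\delta$. The slope does not determine $\tau$: every
model $f=\lambda^{-1}e^{\lambda(z-x)}$ has slope one there. The curvature
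$h\,\partial^2g$ has signal strength $\delta^2$. Dividing it by the slope gives
$\partial\log|\partial g|$, which determines $\tau$ by integration. This suggests
the effective sample size $n\delta^4$.

In general, $a$ derivatives in $z$ and $c$ derivatives in $x$ expose all $r$ factors
at a point, up to a change of basis. One more derivative shows how that basis moves
along the diagonal. This is the origin of $k=a+c+1$.

\section{Learning from a thin band}

\subsection{Estimation and main inequality}

Derivatives on the diagonal cannot be estimated without bias. We avoid this problem
by smoothing both factors, which preserves the rank.

Fix a probability density $\chi\in C_c^\infty(\Omega)$. Let $(P_\mu)$ be an
orthonormal basis in $L^2(\chi)$ of the polynomials of degree at most $s_0$. Put
$\eta=\eta_0\delta$, where $\eta_0\le1/2$ is a small constant, and define
\begin{equation}\label{eq:S}
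Su(y)=\int u\big((1-\eta)y+\eta\zeta\big)\,\varphi(y,\zeta)\,d\zeta,\qquad
\varphi(y,\zeta)=\chi(\zeta)\sum_\mu P_\mu(y)P_\mu(\zeta).
\end{equation}
A \emph{summary} is a function $T=(L_1g)^\top(L_2h)$ on $\Omega$, together with an
index $m_T$, from the following finite list. A pair that appears in two rows is
counted twice.
\[
\begin{array}{cclc}
\toprule
L_1&L_2&\text{range}&m_T\\
\midrule
\partial^iS&\partial^jS&1\le|i|\le a+1,\ |j|\le c&a+1\\
\partial^iS&\partial^jS&1\le|i|\le a,\ |j|\le c+1&c+1\\
\partial^iS&I-S&1\le|i|\le a&0\\
I-S&\partial^jS&|j|\le c&0\\
\bottomrule
\end{array}
\]
Each summary is linear in $f$, depends only on the band, and is unchanged when a
function of $x$ is added to $f$.

\begin{theorem}[Global stability]\label{thm:stab}
There are $\eta_0,C>0$ such that, for all $\delta\in(0,1]$, $t\in\{0,t_*\}$ and
any two models in $\cF_s$,
\[
d_t(\tau,\tau')\le C\,\cD_t,\qquad \cD_t:=\sum_T\|T-T'\|_{-t-m_T}.
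\]
\end{theorem}

The inequality has no remainder term and does not require the two models to be
close. Its constant does not grow with the number of patches. The noisiest
summaries enter only through negative norms, so their noise is averaged along the
whole diagonal.

Let $(\phi_\nu)_{\nu\in\mathbb N^p}$ be the orthonormal Legendre basis of
$L^2(\Omega)$. Write $u_\nu=\int u\phi_\nu$ and $\jp\nu=1+\max_l\nu_l$. If
$L(y,\cdot)$ denotes the kernel of $L$, set
\[
\Psi_{T,\nu}(z,x)=\int\phi_\nu(y)\,L_1(y,z)\,L_2(y,x)\,dy .
\]
The identity has a Dirac kernel. It occurs in at most one of $L_1,L_2$, so
$\Psi_{T,\nu}$ is an ordinary function.

\medskip
\noindent\textbf{Algorithm 1 (double-kernel moment matching).} The inputs are the
data, the loss index $t$, and a cutoff $J\ge1$.
\begin{enumerate}
\item For each summary and each $\jp\nu\le J$, compute
$\widehat T_\nu=n^{-1}\sum_{l=1}^nY_l\,\Psi_{T,\nu}(Z_l,X_l)/\rho(Z_l,X_l)$.
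\item Choose $(\hat g,\hat h)\in\cF_s$ to minimize, within $1/n$,
\[
Q(g,h)=\sum_T\sum_{\jp\nu\le J}\jp\nu^{-2(t+m_T)}\big\{\widehat T_\nu-T_\nu(g,h)\big\}^2 .
\]
\item Output the corresponding effect surface $\hat\tau$.
\end{enumerate}
The tolerance $1/n$ permits a measurable choice from a countable subset. The
baseline $b$ is never estimated.

\subsection{Theoretical analysis}

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \eqref{eq:design}. With a suitable $J$, Algorithm 1 satisfies the following
bounds, uniformly over the class and the baseline.
\begin{enumerate}
\item[(i)] For $s_0\le s\le\infty$, we have $\E\,d_{t_*}^2(\hat\tau,\tau)\le C/N$.
\item[(ii)] For $s=\infty$, we have $\E\,d_0^2(\hat\tau,\tau)\le C\log^p(2+N)/N$.
\item[(iii)] For $s<\infty$, we have
$\E\,d_0^2(\hat\tau,\tau)\le C\{(n\delta^{2a})^{-2s/(2s+p)}+\psi(N)\}$, where
\[
\psi(N)=\begin{cases}1/N,&p<2c+2,\\ \log(2+N)/N,&p=2c+2,\\
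N^{-2s/(2s+p-2c-2)},&p>2c+2.\end{cases}
\]
\end{enumerate}
All three risks are also at most $C$.
\end{theorem}

For fixed $\delta$, policy comparisons have the root-$n$ rate even when the policies
put no mass on the band. The whole $2p$-dimensional surface is learned at the
$p$-dimensional regression rate. As $\delta$ shrinks, the two terms in (iii) measure
different costs. The first comes from separating the factors within a patch, and
the second from aligning the patches.

\section{Online Experimentation: Adaptivity Does Not Help}

An online experiment could choose each perturbation, and even each user, from the
past data. We allow any such design, provided that for a constant $C_0$ and every
round $l$,
\begin{equation}\label{eq:budget}
\E\big[\,|Z_l-X_l|^{2k}\mid\text{past}\,\big]\le(C_0\delta)^{2k}.
\end{equation}
This includes hard caps on the perturbation and Gaussian perturbations truncated to
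$\Omega$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $R$ be large enough and $\kappa$ small enough, depending only on $p,r,a,c,s$.
For every design satisfying \eqref{eq:budget} and every estimator,
\[
\sup_{\cF_s,\,b}\E\,d_t^2(\hat\tau,\tau)\ge C^{-1}\min\{1,1/N\},
\qquad t\in\{0,t_*\},\ s_0\le s\le\infty .
\]
If $s<\infty$, then also
$\sup_{\cF_s,\,b}\E\,d_0^2(\hat\tau,\tau)\ge C^{-1}\min\{1,(n\delta^{2a})^{-2s/(2s+p)}\}$.
\end{theorem}

Uniform perturbation satisfies both \eqref{eq:design} and \eqref{eq:budget}.
Comparing the two theorems gives our main conclusion.

\begin{corollary}\label{cor:main}
Take $R,\kappa$ as in Theorem~\ref{thm:lower}, and any design satisfying
\eqref{eq:design} and \eqref{eq:budget}.
\begin{enumerate}
\item[(i)] The surface $\tau$ can be estimated uniformly consistently if and only if
$n\delta^{2k}\to\infty$.
\item[(ii)] The minimax risk for policy comparisons is of order $\min\{1,1/N\}$.
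Over $\cF_\infty$, the same holds for the full surface, up to a factor $\log^p(2+N)$.
\item[(iii)] For $s<\infty$, the minimax risk for the full surface is of order
\[
\min\Big\{1,\ (n\delta^{2a})^{-\frac{2s}{2s+p}}+\frac1{n\delta^{2k}}\Big\}
\]
for all $(n,\delta)$ if $p<2c+2$, and for $\delta\ge n^{-1/(2s+2a+p)}$ if $p>2c+2$.
\end{enumerate}
No adaptive design satisfying \eqref{eq:budget} improves these conclusions.
\end{corollary}

In the last range of (iii), the first term of Theorem~\ref{thm:upper}(iii) dominates
$\psi(N)$. The condition $p<2c+2$ covers every rank when $p=1$, and every rank
$r\ge2$ when $p\le3$. Part (ii) has a simple reading: for policy comparisons,
perturbing every profile by $\delta$ is worth as much, up to constants, as fully
randomizing a fraction $\delta^{2k}$ of the users.

\section{High-dimensional profiles}\label{sec:high}

The constants above depend on $p$, and embeddings have hundreds of coordinates. For
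Gaussian profiles this dependence can be removed when $k=3$. Let
$X,\xi\sim N(0,I_p)$ be independent and put $Z=\sqrt{1-\delta^2}\,X+\delta\xi$. The
Kullback--Leibler divergence from this design to independent assignment is
$p\log(1/\delta)$, so overlap is negligible in high dimensions.

Consider the residualized loss of \citet{shi2025}, with conditional centering:
\[
\E\big\{Y-\hat m(X)-\big(g'(Z)-\E[g'(Z)\mid X]\big)^\top h'(X)\big\}^2 .
\]
For every square-integrable $\hat m$, its excess over the true model is
$\cE=\E\Var\{(f'-f)(Z,X)\mid X\}$. In this section $\tau(z,x)=f(z,x)-\E f(\xi,x)$.

\begin{theorem}\label{thm:gauss}
Let $g,h,g',h':\R^p\to\R^r$ be $L$-Lipschitz, with $\E|h'(X)|^2\le L^2$. Suppose that
for every $G\sim N(\mu,\omega I_p)$ with $\mu\in\R^p$ and $0<\omega\le1$, the true
factors satisfy
\begin{equation}\label{eq:gnd}
\Cov g(G)\succeq\kappa^2\omega I_r,\qquad \E\,h(G)h(G)^\top\succeq\kappa^2\omega I_r .
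\end{equation}
Then, with a constant that does not depend on $p$,
\[
\E\{\tau'(\xi,X)-\tau(\xi,X)\}^2\le C(L,\kappa)\,\delta^{-6}\,\cE .
\]
The order $\delta^{-6}$ cannot be improved, even at the bilinear model
$f=z_1x_1+z_2x_2+z_3x_3$.
\end{theorem}

Condition \eqref{eq:gnd} holds for linear factors of full rank and for small
Lipschitz perturbations of them. The fitted model need not satisfy it. Hence any
excess-risk guarantee for a rank-$r$ fit with these Lipschitz and moment bounds,
whatever its kernels, gives a guarantee on independently matched pairs.

\section{Conclusion}

\textit{Summary.} In the double-kernel model, small perturbations of personalized
treatments can replace positivity. The effective sample size is $n\delta^{2k}$,
where $k$ counts the derivatives needed to expose and align the factors.

\textit{Limitations and future directions.} First, for Mat\'ern kernels with
$p\ge2c+2$ and small $\delta$, our bounds for the full surface agree on the
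consistency threshold but not on the rate. Second, the lower bounds are worst-case,
and particular models may need less randomization. Third, Algorithm 1 is nonconvex
and uses the design density and the class constants. We give no running-time
guarantee and no numerical evaluation. Fourth, we assume exact low rank.

\appendix
\section{Technical proofs}

\subsection{Preliminaries}

By Cauchy's estimates, $\cF_\infty$ lies in a ball of $H^{s_0}$. Sobolev bounds for
that class are read with $s=s_0$. Since $2a\le k$, we have $s>2a+2+t+p/2$. Hence
$H^s$ embeds in $C^{2a+2+t}(\bar\Omega)$.

The definition of the negative norms gives
\begin{equation}\label{eq:neg}
\|u\|_{-m-1}\le\|u\|_{-m},\qquad \|\partial_lu\|_{-m-1}\le\|u\|_{-m},\qquad
\|\beta u\|_{-m}\le C\|\beta\|_{C^m}\|u\|_{-m}.
\end{equation}
We use Bogovski\u{\i}'s theorem \citep[Section III.3]{galdi2011}: every
$\phi\in C_c^\infty(\Omega)$ of integral zero is the divergence of some
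$V\in C_c^\infty(\Omega;\R^p)$ with $\|V\|_{H^{m+1}}\le C_m\|\phi\|_{H^m}$. Applying
it to $\phi-\chi\int\phi$ and integrating by parts yields
\begin{equation}\label{eq:poin}
\Big\|u-\int\chi u\Big\|_{-m}\le C\|\nabla u\|_{-m-1}.
\end{equation}
Since $|\int\chi u|\le C\|u\|_{-m-1}$, iteration gives, for each integer $\ell\ge0$,
\begin{equation}\label{eq:necas}
\|u\|_{-m}\le C\sum_{|j|\le\ell}\|\partial^ju\|_{-m-\ell}.
\end{equation}

In one dimension, Legendre coefficients satisfy the classical identity
\[
\int_0^1\{y(1-y)\}^m|\partial^mu|^2\,dy=\sum_{\nu\ge m}\frac{(\nu+m)!}{(\nu-m)!}\,u_\nu^2 .
\]
Applying it in each coordinate, and then using duality, gives
\begin{equation}\label{eq:leg}
\sum_\nu\jp\nu^{2m}u_\nu^2\le C\|u\|_{H^m}^2,\qquad
\|u\|_{-m}^2\le C\sum_\nu\jp\nu^{-2m}u_\nu^2 .
\end{equation}

\begin{lemma}\label{lem:S}
The following bounds hold with constants independent of $\eta\in(0,1/2]$.
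\begin{enumerate}
\item[(i)] The kernel of $\partial^iS$ at $y$ is supported in
$(1-\eta)y+\eta\Omega$ and bounded by $C\eta^{-p-|i|}$.
\item[(ii)] $\|\partial^iSu\|_{H^s}\le C\eta^{-|i|}\|u\|_{H^s}$ and
$\|\partial^iSu\|_{-t}\le C\eta^{-|i|}\|u\|_{-t}$.
\item[(iii)] $S$ fixes polynomials of degree at most $s_0$. For $|i|<m\le s_0$,
we have $\|\partial^i(u-Su)\|_\infty\le C\eta^{m-|i|}\|u\|_{C^m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts in $\zeta$ shows that $\eta\partial_lS$ has the form
\eqref{eq:S}, with $\varphi$ replaced by
$\eta\partial_{y_l}\varphi-(1-\eta)\partial_{\zeta_l}\varphi$. Iterating and
changing variables gives (i). It also reduces (ii) to bounding operators of the
form \eqref{eq:S}.

Such an operator is an average over $\zeta$ of affine substitutions with ratio in
$[1/2,1]$, followed by smooth multipliers. It is therefore bounded on $H^s$. Its
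adjoint is likewise bounded in the $H^t$ norm on $C_c^\infty(\Omega)$, and preserves
that space because $\Omega$ is convex. This proves (ii).

Integration against $\varphi(y,\cdot)$ evaluates a polynomial at $\zeta=y$, so $S$
fixes polynomials. To obtain the last bound at a point $y$, subtract from $u$ its
Taylor polynomial of degree $m-1$ at $y$ and apply (i).
\end{proof}

The next lemma converts a pointwise change of basis into a constant one.

\begin{lemma}[Alignment]\label{lem:align}
Let $j_0\in\{0,1\}$ and $m\ge j_0$. Suppose $u:\bar\Omega\to\R^r$ is bounded in
$C^{2m+2+t}$ and satisfies
$\sum_{j_0\le|j|\le m}\partial^ju(\partial^ju)^\top\succeq\kappa^2I/4$. For
$u'\in C^{m+1}$ and an $r\times r$ matrix function $\Lambda\in C^1$, put
\[
e_j=\partial^ju'-\Lambda\,\partial^ju,\qquad
E=\sum_{j_0\le|j|\le m+1}\|e_j\|_{-t-m-1},\qquad \Lambda_0=\int\chi\Lambda .
\]
Then $\|u'-\Lambda_0u-v_0\|_{-t}\le CE$ for a constant vector $v_0$, which is zero
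if $j_0=0$.
\end{lemma}

\begin{proof}
Let $1_l$ be the $l$th unit multi-index. For $j_0\le|j|\le m$, differentiation gives
\[
(\partial_l\Lambda)\,\partial^ju=e_{j+1_l}-\partial_le_j .
\]
The matrix whose columns are these $\partial^ju$ has a right inverse bounded in
$C^{t+m+2}$. By \eqref{eq:neg}, $\|\nabla\Lambda\|_{-t-m-2}\le CE$. By
\eqref{eq:poin}, $\|\Lambda-\Lambda_0\|_{-t-m-1}\le CE$.

Put $v=u'-\Lambda_0u$. Then $\partial^jv=e_j+(\Lambda-\Lambda_0)\partial^ju$, so
$\|\partial^jv\|_{-t-m-1}\le CE$ for $j_0\le|j|\le m+1$. If $j_0=0$, then
\eqref{eq:necas} finishes the proof. If $j_0=1$, then \eqref{eq:necas} gives
$\|\nabla v\|_{-t-1}\le CE$, and we apply \eqref{eq:poin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

Write $\bar g=Sg$ and $\bar h=Sh$, and likewise for the second model. Let $A$ have
columns $\partial^i\bar g$ for $1\le|i|\le a$, and let $B$ have columns
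$\partial^j\bar h$ for $|j|\le c$. By Lemma~\ref{lem:S}, the smoothed factors are
bounded in $C^{2a+2+t}$. For small $\eta_0$ they satisfy \eqref{eq:nd} with
$\kappa/2$ in place of $\kappa$. Hence
\[
A^+=(AA^\top)^{-1}A,\qquad B'^+=(B'B'^\top)^{-1}B'
\]
are bounded in $C^{t+a+2}$, and $A^+A^\top=B'^+B'^\top=I$. Constants in this proof do
not depend on $\eta_0$.

\textbf{Step 1. Aligning the treatment factors.} Let
$\Delta_{ij}=(\partial^i\bar g')^\top\partial^j\bar h'-(\partial^i\bar g)^\top\partial^j\bar h$
and $\Lambda=B'^+B^\top$. For $1\le|i|\le a+1$ we have the exact identity
\[
\partial^i\bar g'-\Lambda\,\partial^i\bar g=B'^+(\Delta_{ij})_{|j|\le c}.
\]
By the first row of summaries, the right side has $\|\cdot\|_{-t-a-1}$ norm at most
$C\cD_t$. Lemma~\ref{lem:align} with $(j_0,m)=(1,a)$ gives
$\|\bar g'-\Lambda_0\bar g-v_0\|_{-t}\le C\cD_t$.

\textbf{Step 2. Aligning the user factors.} Let $M=A^+A'^\top$. For $|j|\le c+1$,
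\[
\partial^j\bar h-M\,\partial^j\bar h'=-A^+(\Delta_{ij})_{1\le|i|\le a}.
\]
The second row and Lemma~\ref{lem:align}, with $(j_0,m)=(0,c)$ and $u=\bar h'$, give
$\|\bar h-M_0\bar h'\|_{-t}\le C\cD_t$, where $M_0=\int\chi M$. The two alignments
are compatible, because
\[
M-\Lambda^\top=A^+\,(A'^\top B'-A^\top B)\,(B'^+)^\top
\]
and the middle matrix has entries $\Delta_{ij}$. Integrating against $\chi$ gives
$|M_0-\Lambda_0^\top|\le C\cD_t$. Define
\[
v=g'-\Lambda_0g-v_0,\qquad w=h-\Lambda_0^\top h' .
\]
Since $S$ fixes constants, we have shown that
$\|Sv\|_{-t}+\|Sw\|_{-t}\le C\cD_t$.

\textbf{Step 3. Removing the smoothing.} Let $U_i$ and $V_j$ denote the summaries in
the third and fourth rows. Substituting the definitions of $v$ and $w$ gives
\begin{align*}
U_i-U_i'&=(\partial^i\bar g)^\top(w-Sw)-(\partial^iSv)^\top(h'-\bar h'),\\
V_j'-V_j&=(\partial^j\bar h')^\top(v-Sv)-(\partial^jSw)^\top(g-\bar g).
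\end{align*}
By Lemma~\ref{lem:S}(iii), $h'-\bar h'$ and $g-\bar g$ have $C^t$ norm at most
$C\eta^{a+1}$. As $|i|,|j|\le a$, Lemma~\ref{lem:S}(ii) bounds the
$\|\cdot\|_{-t}$ norms of the last terms by $C\eta\|v\|_{-t}$ and $C\eta\|w\|_{-t}$.
Multiplying the two systems by $A^+$ and $B'^+$, and using Step 2, we obtain
\[
\|v\|_{-t}+\|w\|_{-t}\le C\cD_t+C\eta_0\big(\|v\|_{-t}+\|w\|_{-t}\big).
\]
Choose $\eta_0$ so that $C\eta_0\le1/2$. Then $\|v\|_{-t}+\|w\|_{-t}\le C\cD_t$.

\textbf{Step 4. A final bound.} On all of $\Omega^2$,
\[
f'(z,x)-f(z,x)=v(z)^\top h'(x)-g(z)^\top w(x)+v_0^\top h'(x).
\]
The last term does not affect $\tau'-\tau$. This proves the case $t=0$. For a
contrast $q$, the functions $\int q(\cdot,x)h'(x)\,dx$ and $\int q(z,\cdot)g(z)\,dz$
lie in $C_c^\infty(\Omega)$ and have $H^t$ norm at most $C\|q\|_{H^t}$. Pairing them
with $v$ and $w$ proves the case $t=t_*$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

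The class is bounded, so every risk is at most $C$. We may therefore assume $N\ge1$.

\textbf{Step 1. Mean and variance.} By Lemma~\ref{lem:S}(i), $\Psi_{T,\nu}$ vanishes
unless $|z-x|_\infty\le\eta$, and \eqref{eq:design} applies on that set. Since
$L_11=0$,
\[
\E\widehat T_\nu=\iint(b+f)\Psi_{T,\nu}
=\int\phi_\nu\big\{(L_11)(L_2b)+(L_1g)^\top(L_2h)\big\}=T_\nu .
\]
For the pair $(\partial^iS,\partial^jS)$, the same lemma and Cauchy--Schwarz give
\[
\Psi(z,x)^2\le C\eta^{-3p-2|i|-2|j|}\,\mathbf 1\{|z-x|_\infty\le\eta\}
\int_{|y-x|_\infty\le\eta}\phi_\nu(y)^2\,dy .
\]
Thus $\iint\Psi^2\le C\eta^{-p-2|i|-2|j|}$. If one operator is the identity, then
$\Psi$ is $\phi_\nu$ times the other kernel, and the same bound holds with order zero
for the identity. Finally, $\Var\widehat T_\nu\le Cn^{-1}\iint\Psi_{T,\nu}^2/\rho$.
The variance is therefore at most $C/N$ in the first two rows, and at most
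$C/(n\delta^{2a})$ in the last two.

\textbf{Step 2. Truncation.} We claim that $\|T\|_{H^{s-m_T}}\le C$ throughout the
class. We use the standard product inequality
\[
\|uu'\|_{H^m}\le C\big(\|u\|_\infty\|u'\|_{H^m}+\|u\|_{H^m}\|u'\|_\infty\big).
\]
In the first two rows $|i|,|j|\le m_T$, because $c\le a\le c+1$, and the claim
follows. In the third row, $\partial^i\bar g$ is bounded and has $H^s$ norm at most
$C\eta^{-a}$. The other factor $h-\bar h$ has bounded $H^s$ norm and sup norm at most
$C\eta^{a+1}$. This gives the claim, and the fourth row is symmetric.

Now apply Theorem~\ref{thm:stab} and \eqref{eq:leg} to the true and fitted models.
The indices $\jp\nu>J$ contribute at most $CJ^{-2s}$ to $\cD_t^2$. By the definition
of the estimator, the other indices contribute at most $C\{Q(g,h)+1/n\}$. Therefore
\begin{equation}\label{eq:risk}
\E\,d_t^2(\hat\tau,\tau)\le C\Big\{J^{-2s}
+\frac1{n\delta^{2a}}\sum_{\jp\nu\le J}\jp\nu^{-2t}
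+\frac1N\sum_{\jp\nu\le J}\jp\nu^{-2(t+c+1)}\Big\}.
\end{equation}

\textbf{Step 3. Choosing the cutoff.} For (i), both sums are bounded because
$2t_*>p$. Take $J=n$, and note that $n\delta^{2a}\ge N$.

For (iii), the first sum is at most $J^p$. The second is of order at most $1$,
$\log(2J)$ or $J^{p-2c-2}$ in the three cases. Take
\[
J=\min\big\{(n\delta^{2a})^{1/(2s+p)},\ N^{1/(2s+(p-2c-2)_+)}\big\}.
\]

For (ii), the polydisc is convex and $\varphi$ is polynomial in $y$. Hence $Sg$ and
$Sh$ are holomorphic and bounded there, uniformly in $\eta$. Every summary is then
bounded on the polydisc of radius $3$. Its Taylor polynomial of degree less than $J$
approximates it on $\Omega$ within $C2^{-J}$. We may thus replace $J^{-2s}$ by
$4^{-J}$ in \eqref{eq:risk}, and we take $J=\lceil\log_2(2+N)\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Step 1. A base model.} Let $\Sigma_m=\{\omega\in\mathbb N^p:\sum_l\omega_l\le m\}$,
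where $0\in\mathbb N$. Polynomials of degree at most $m$ interpolate arbitrary values
on $\Sigma_m$ and on its translates, because the basis $\prod_l\binom{y_l}{\omega_l}$
gives a triangular system. We choose $c+1$ collinear points
$\omega_l=\omega_0+\lambda_l\theta$ as follows.
\begin{itemize}
\item If $a=c$, then \eqref{eq:adm} forces $p\ge2$ and $a\ge1$. Take the points
$(j,a-j,0,\dots,0)$ for $0\le j\le a$. Extend them to $r$ points of
$\Sigma_a\setminus\{0\}$.
\item If $a=c+1$, take the points $(j,0,\dots,0)$ for $1\le j\le a$, with
$\omega_0=0$. Extend them to $r$ points of $(1,0,\dots,0)+\Sigma_c$.
\end{itemize}
Both extensions exist by \eqref{eq:adm}. In both cases the $r$ points lie in
$\Sigma_a\setminus\{0\}$ and also in a translate of $\Sigma_c$. Put
\[
g_l(z)=e^{\omega_l^\top z},\qquad h_l(x)=\alpha_le^{-\omega_l^\top x},\qquad \alpha_l=1 .
\]
By interpolation, the matrices $(\omega_l^i)_{1\le|i|\le a}$ and
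$(\omega_l^j)_{|j|\le c}$ have rank $r$. So for large $R$ and small $\kappa$, this
model satisfies all class constraints strictly. Its surface is $f(z,x)=F(z-x)$, where
$F(u)=\sum_l\alpha_le^{\omega_l^\top u}$.

\textbf{Step 2. The rate $1/N$.} Vary the $2c+2$ parameters $(\alpha_l,\lambda_l)$ of
the collinear points, holding fixed the $2c+1$ moments
\[
\sum_{l\le c+1}\alpha_l\lambda_l^j,\qquad a-c\le j\le a+c=k-1 .
\]
The Jacobian of these constraints has full row rank. Indeed, a left null vector
would give a polynomial of degree at most $2c+1$ with $c+1$ double roots. The
implicit function theorem therefore gives a smooth curve of parameters, indexed by
$\varepsilon$, with nonzero velocity at $\varepsilon=0$.

Expand $e^{\lambda_l\theta^\top u}$ in powers of $\theta^\top u$. On $[-1,1]^p$ this
gives
\[
|F_\varepsilon(u)-F_0(u)+b_\varepsilon|\le C|\varepsilon|\,|u|^k,\qquad
b_\varepsilon=F_0(0)-F_\varepsilon(0).
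\]
When $a=c+1$ the zeroth moment is free, but then $\omega_0=0$, so it contributes only
a constant. We use $b_\varepsilon$ as the baseline. By the chain rule and
\eqref{eq:budget}, the Kullback--Leibler divergence between the two experiments is at
most $C\varepsilon^2N$.

The derivative $\dot F=\partial_\varepsilon F_\varepsilon|_{\varepsilon=0}$ is a
nonzero exponential polynomial with distinct nonzero frequencies. It is therefore
not constant. Hence $\iint q(z,x)\dot F(z-x)\,dz\,dx\ne0$ for some $q$ that is a
$z$-derivative of a function in $C_c^\infty(\Omega^2)$. For small $\varepsilon$, it
follows that
\[
d_0(\tau_\varepsilon,\tau_0)\ge d_{t_*}(\tau_\varepsilon,\tau_0)\ge|\varepsilon|/C .
\]
Take $\varepsilon$ to be a small multiple of $\min\{1,N^{-1/2}\}$. Le Cam's two-point
inequality proves the first assertion.

\textbf{Step 3. The nonparametric rate.} Choose a nonzero $\beta\in\R^{c+1}$ solving
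the $c$ equations $\sum_l\beta_l\lambda_l^j=0$ for $a-c\le j\le a-1$. The function
$G(u)=\sum_{l\le c+1}\beta_le^{\omega_l^\top u}$ is nonconstant, and
$|G(u)-G(0)|\le C|u|^a$ on $[-1,1]^p$.

For a function $\phi$, replace $h_l$ by $(1+\beta_l\phi)h_l$ for $l\le c+1$, and use
the baseline $-G(0)\phi$. The mean outcome changes by $\phi(x)\{G(z-x)-G(0)\}$. The
variance of $G(z-x)$ over uniform $z$ is bounded below uniformly in $x$, by
analyticity and compactness. Hence
$d_0(\tau_\phi,\tau_{\phi'})\ge\|\phi-\phi'\|_{L^2}/C$.

Let $J=\lceil\max\{8,(n\delta^{2a})^{1/(2s+p)}\}\rceil$, and take
\[
\phi(x)=\varepsilon J^{-s}\sum_{\mu\in\{0,\dots,J-1\}^p}\sigma_\mu\,\chi(Jx-\mu),
\qquad\sigma_\mu\in\{0,1\}.
\]
Then $\|\phi\|_{C^s}\le C\varepsilon$, so these models lie in $\cF_s$ for a small
constant $\varepsilon$. The Varshamov--Gilbert bound gives at least $2^{J^p/8}$ of
them, separated from each other and from the base model by $\varepsilon J^{-s}/C$. By
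\eqref{eq:budget} and Jensen's inequality, each has divergence at most
$C\varepsilon^2n\delta^{2a}J^{-2s}\le C\varepsilon^2J^p$ from the base model. For
small $\varepsilon$, Fano's method \citep[Theorem 2.5]{tsybakov2009} gives risk at
least $J^{-2s}/C$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Constants now depend only on $L$ and $\kappa$. Put $\gamma=\sqrt{1-\delta^2}$ and
$\sigma^2=1-\gamma\in[\delta^2/2,\delta^2]$. We realize $X$ and $Z$ as conditionally
independent $N(\sqrt\gamma\,W,\sigma^2I)$ vectors given $W\sim N(0,I)$.

We use two standard Gaussian facts. The Poincar\'e inequality gives
$\Cov(u(Z)\mid W)\preceq L^2\sigma^2I$ for $L$-Lipschitz $u$. The Hermite expansion
gives, for square-integrable $u$,
\begin{equation}\label{eq:gap}
\E\tr\Cov(u(Z)\mid W)\ge\sigma^2\tr\Cov u(Z).
\end{equation}
Both facts also hold with $X$ in place of $Z$.

\textbf{Step 1. Local alignment.} Write $\tilde g=g(Z)-\E[g(Z)\mid W]$, and define
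$\tilde g'$ likewise. Further conditioning reduces expected variance, so
\[
\cE\ge\E\,\cE_W,\qquad
\cE_W=\E\big[\{\tilde g'^\top h'(X)-\tilde g^\top h(X)\}^2\mid W\big].
\]
Fix $W$. In $L^2$ of the conditional law of $Z$, let $P$ and $P'$ project onto the
spans of the components of $\tilde g$ and $\tilde g'$. Applying $I-P'$ to the error
and using both parts of \eqref{eq:gnd} gives
\[
\cE_W\ge\kappa^2\sigma^2\,\E\big[|(I-P')\tilde g|^2\mid W\big]
\ge\kappa^4\sigma^4\|(I-P')P\|_{\rm HS}^2 .
\]
Since $P$ has rank $r$ and $P'$ has rank at most $r$,
\[
\|(I-P)P'\|_{\rm HS}^2\le r-\tr(PP')=\|(I-P')P\|_{\rm HS}^2 .
\]
Write $P\tilde g'=\Lambda_W\tilde g$ and $e_W=\tilde g'-\Lambda_W\tilde g$. The
Poincar\'e inequality and \eqref{eq:gnd} give $\|\Lambda_W\|_{\rm op}\le L/\kappa$.
Also $\E[|e_W|^2\mid W]\le L^2\sigma^2\|(I-P)P'\|_{\rm HS}^2$. This proves the first
bound below. The second follows by applying $P$ to the error instead of $I-P'$:
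\begin{equation}\label{eq:local}
\E|e_W|^2\le C\sigma^{-2}\cE,\qquad
\E|h(X)-\Lambda_W^\top h'(X)|^2\le C\sigma^{-2}\cE .
\end{equation}

\textbf{Step 2. Global alignment.} Let $W^*$ be a conditionally independent copy of
$W$ given $Z$. The vectors $W$ and $W^*$ have correlation $\gamma$. Given both, $Z$
is Gaussian with covariance $\sigma^2I/(1+\gamma)$, and
$e_{W^*}-e_W$ equals $(\Lambda_W-\Lambda_{W^*})g(Z)$ plus a constant. Put
$\Lambda_0=\E\Lambda_W$ and $D=\E\|\Lambda_W-\Lambda_0\|_F^2$. By \eqref{eq:gnd} and
the Hermite expansion,
\[
4\,\E|e_W|^2\ge\tfrac12\kappa^2\sigma^2\,\E\|\Lambda_W-\Lambda_{W^*}\|_F^2
\ge\kappa^2\sigma^4D .
\]
Hence $D\le C\sigma^{-6}\cE$.

\textbf{Step 3. A final bound.} Let $v=g'-\Lambda_0g$ and $w=h-\Lambda_0^\top h'$.
Add and subtract $\Lambda_W$, then use \eqref{eq:gap}, \eqref{eq:local} and the
Poincar\'e inequality. This gives
\[
\sigma^2\{\tr\Cov v(Z)+\tr\Cov w(X)\}\le C\sigma^{-2}\cE+C\sigma^2D .
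\]
By Cauchy--Schwarz, $|\E w(X)|^2\le C\sigma^{-2}\cE+2D\,\E|h'(X)|^2$. Therefore
$\tr\Cov v(Z)+\E|w(X)|^2\le C\sigma^{-6}\cE$. Finally,
\[
(\tau'-\tau)(\xi,X)=\{v(\xi)-\E v(\xi)\}^\top h'(X)-\{g(\xi)-\E g(\xi)\}^\top w(X).
\]
Since $\xi$ and $X$ are independent, the inequality follows.

\textbf{Step 4. Sharpness.} Work in the first three coordinates, with $g(z)=z$ and
$h(x)=x$. Let $\phi(u)=u_1|u|$, and put $g'=g+\varepsilon\nabla\phi$ and
$h'=h-\varepsilon\nabla\phi$. For small $\varepsilon$ the hypotheses hold with $L=2$
and $\kappa=1$. We have $f'-f=\varepsilon H+O(\varepsilon^2)$ in $L^2$ under both the
design and independent assignment. By Euler's identity,
\[
H(z,x)=x^\top\nabla\phi(z)-z^\top\nabla\phi(x)
=2\{\phi(z)-\phi(x)\}-(z-x)^\top\{\nabla\phi(z)+\nabla\phi(x)\}.
\]
The last expression is twice the error of the trapezoid rule. The second derivatives
of $\phi$ are bounded and its third derivatives are $O(1/|u|)$. Treating
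$|z-x|\le|x|/2$ and its complement separately gives $|H(z,x)|\le C|z-x|^3/|x|$.

Now $|Z-X|\le\delta(|\xi|+|X|)$, and $|x|^{-2}$ is locally integrable in dimension
three. Hence $\E H(Z,X)^2\le C\delta^6$. On the other hand, $H$ is not a function of
$x$ alone. If it were, then $H(0,x)=0$ would force $H=0$, making $\nabla\phi$
linear. So the counterfactual error divided by $\varepsilon^2$ tends to a positive
constant that does not depend on $\delta$. Letting $\varepsilon\to0$ shows that the
best factor in the theorem is at least $\delta^{-6}/C$. \qed

\end{document}
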